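# A Short Convergence Proof for Newton's Method with Exact Line Search for the Algebraic Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Benner and Byers for Newton's method with exact line search. The Riccati equation is assumed to have a nonsingular descriptor matrix, a positive definite control weight, and a stabilizing solution. From any stabilizing starting guess, the iterates are stabilizing and converge quadratically, and the residual norms decrease monotonically. Neither controllability nor a lower bound on the step sizes is assumed. The same proof covers the safeguarded method, in which short steps are replaced by full Newton steps, except that finitely many of the full steps may increase the residual. An example shows that this exception is unavoidable.

## 1 Introduction

Consider the generalized continuous-time algebraic Riccati equation

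$$0=\mathcal R(X)=C^TQC+A^TXE+E^TXA-(B^TXE+S^TC)^TR^{-1}(B^TXE+S^TC). \tag{1}$$

All matrices are real, and $A$, $E$, $X$ are $n\times n$. Throughout, $E$ is nonsingular, $Q$ is symmetric, and $R$ is symmetric positive definite. A matrix is *stable* if its eigenvalues lie in the open left half plane. With $K(X)=R^{-1}(B^TXE+S^TC)$, we call $X$ *stabilizing* if $X=X^T$ and $E^{-1}(A-BK(X))$ is stable. The aim is to compute a stabilizing solution $X^*$ of (1).

Benner and Byers [1, 2] proposed to scale each Newton step so as to minimize the Frobenius norm $\|\cdot\|$ of the next residual. We state their method in a form that also permits full steps.

**Algorithm 1 (Newton's method with optional exact line search)**

1. Choose a stabilizing $X_0$.
2. FOR $j=0,1,2,\dots$
   - 2.1 With $K_j=K(X_j)$, solve $(A-BK_j)^TN_jE+E^TN_j(A-BK_j)=-\mathcal R(X_j)$ for $N_j$.
   - 2.2 Let $s_j$ be any local minimizer of $f_j(t)=\|\mathcal R(X_j+tN_j)\|^2$ on $[0,2]$. (If $\mathcal R(X_j)=0$, take $s_j=1$.)
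   - 2.3 Choose either $t_j=s_j$ or $t_j=1$.
   - 2.4 $X_{j+1}\leftarrow X_j+t_jN_j$.

   END FOR

Always taking $t_j=s_j$ gives *Exact Line Search* [1, Algorithm 2]. The *safeguarded method* [1, Remark 16] takes $t_j=1$ when $s_j$ falls below a prescribed small threshold $t_L>0$. It will not matter whether line searches are resumed afterwards.

The main result of [1], Theorem 17, assumes semidefinite weights, controllability and detectability. It asserts that the iterates of the safeguarded method are stabilizing and converge quadratically to $X^*$, and that the residual norms tend to zero monotonically and quadratically. The proof bounds the iterates by a rescaling argument and a special characterization of controllability. It then passes to the limit in the polynomials $f_j$, and relies on the convergence theory of Newton's method both for the safeguard and for the rate.

Benner and Byers conjectured that stabilizability can replace controllability and that the lower bound on the step sizes can be dropped. Guo and Laub [6] proved the first conjecture. A lower bound on the step sizes is still a hypothesis in later work on inexact variants [3, Theorem 6], and we know of no earlier proof of the second conjecture.

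The proof given here assumes only that $X^*$ exists, so it yields the theorem and both conjectures together. It rests on the identity (7) below, which is used in two ways. First, it shows that the full Newton points $X_j+N_j$ decrease in the semidefinite order, although the iterates $X_j$ need not. Second, exact line search makes the two terms on its left side orthogonal, so the next residual is bounded in terms of this decrease. The resulting inequality gives both global convergence and the quadratic rate.

The monotonicity itself is known. It is due to Kleinman [7] for full steps, and it appears for relaxed steps in work on policy optimization by Bu, Mesbahi and Mesbahi [4, Lemma 6.2]; see [5] for a discrete-time precursor. Our proof that stability is preserved adapts that of [1, Lemma 9] by the standard device of subtracting a solution (compare [2, 8]). What we add is the orthogonality estimate and its combination with monotonicity. The text of [6] was not available to us, so we cite it for its result only and claim no priority over it for our bound on the iterates.

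Section 2 derives the identity and the estimate, and Section 3 proves convergence. Section 4 gives two scalar examples showing where the wording of [1, Theorem 17] needs qualification. Section 5 concludes.

## 2 Step Size Control and the Residual

As in [1], put

$$\tilde A=E^{-1}(A-BR^{-1}S^TC),\qquad F=C^T(Q-SR^{-1}S^T)C,\qquad G=E^{-1}BR^{-1}B^TE^{-T}\ge 0,$$

and replace $X$, $X_j$, $N_j$, $X^*$ by their images under $Z\mapsto E^TZE$, keeping the same names. Then (1) becomes

$$\mathcal R(X)=F+\tilde A^TX+X\tilde A-XGX, \tag{2}$$

and $E^{-1}(A-BK(X))$ becomes $\tilde A-GX$. Residuals and step sizes are unchanged, and error norms change by at most fixed factors. It therefore suffices to treat (2). Write

$$\mathcal R_j=\mathcal R(X_j),\qquad A_j=\tilde A-GX_j,\qquad \Omega_j(Z)=A_j^TZ+ZA_j,\qquad V_j=N_jGN_j .$$

Step 2.1 now reads $\Omega_j(N_j)=-\mathcal R_j$, and for symmetric $Z$,

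$$\mathcal R(X_j+Z)=\mathcal R_j+\Omega_j(Z)-ZGZ. \tag{3}$$

We use two textbook facts about linear matrix equations [9].

- **(S)** The operator $Z\mapsto M_1^TZ+ZM_2$ is nonsingular if no eigenvalue of $M_1$ is the negative of an eigenvalue of $M_2$.
- **(L)** If $M$ is stable, the unique solution of $M^TZ+ZM=-W$ is $Z=\int_0^\infty e^{sM^T}We^{sM}\,ds$. Thus $Z$ is symmetric if $W$ is, and $Z\ge0$ if $W\ge0$.

For the rest of this section, suppose that $X_j$ is stabilizing, so that $N_j$ exists and is symmetric. By (3), the residual along the Newton direction is

$$P_j(t):=\mathcal R(X_j+tN_j)=(1-t)\mathcal R_j-t^2V_j. \tag{4}$$

Since $P_j'(t)=-\mathcal R_j-2tV_j$, we have

$$P_j(t)+(1-t)P_j'(t)=-t(2-t)V_j, \tag{5}$$

$$P_j(t)-\tfrac t2P_j'(t)=\left(1-\tfrac t2\right)\mathcal R_j. \tag{6}$$

Now $P_j(t_j)=\mathcal R_{j+1}$, and (3) with index $j+1$ gives $P_j'(t_j)=\Omega_{j+1}(N_j)$. So at $t=t_j\in[0,2]$, equation (5) becomes

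$$\mathcal R_{j+1}+(1-t_j)\,\Omega_{j+1}(N_j)=-W_j,\qquad W_j:=t_j(2-t_j)V_j\ge0. \tag{7}$$

**Lemma 1** *If $X_j$ is stabilizing, then $s_j>0$, and for either choice in Step 2.3,*

$$\|\mathcal R_{j+1}\|\le\|W_j\|\le\|V_j\|. \tag{8}$$

*If $t_j=s_j$, then also $\|\mathcal R_{j+1}\|\le(1-s_j/2)\|\mathcal R_j\|$.*

**Proof:** If $\mathcal R_j=0$, then $N_j=0$ and the claims are trivial. Otherwise, $f_j'=2\operatorname{trace}(P_jP_j')$ satisfies

$$f_j'(0)=-2\|\mathcal R_j\|^2<0,\qquad f_j'(2)=2\|\mathcal R_j+4V_j\|^2\ge0 .$$

Hence $s_j>0$ and $f_j'(s_j)=0$, even if $s_j=2$. This says that $P_j(s_j)$ is orthogonal to $P_j'(s_j)$ in the trace inner product, so adding a multiple of $P_j'(s_j)$ to $P_j(s_j)$ cannot decrease its norm. For $t_j=s_j$, the two bounds on $\|\mathcal R_{j+1}\|$ now follow from (5) and (6). For $t_j=1$, equation (7) reads $\mathcal R_{j+1}=-W_j$. Finally, $0\le t_j(2-t_j)\le1$. $\square$

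## 3 Convergence

Let $X^*$ be a stabilizing solution, and define

$$A_*=\tilde A-GX^*,\qquad D_j=X_j-X^*,\qquad H_j=D_j+N_j .$$

Thus $D_j$ is the error of the iterate and $H_j$ is the error of the full Newton point. Taking $Z=-D_j$ in (3) and using $A_*=A_j+GD_j$ gives

$$\mathcal R_j=\Omega_j(D_j)+D_jGD_j=A_j^TD_j+D_jA_*. \tag{9}$$

**Lemma 2** *Suppose that $X^*$ is a stabilizing solution and $X_j$ is stabilizing. Then $H_j\ge0$, the next iterate $X_{j+1}$ is stabilizing, and $\Delta_j:=H_j-H_{j+1}$ satisfies*

$$\Delta_j=(1-t_j)N_j-N_{j+1},\qquad \Omega_{j+1}(\Delta_j)=-W_j,\qquad \Delta_j\ge0. \tag{10}$$

**Proof:** By (9), $\Omega_j(H_j)=-D_jGD_j$, so $H_j\ge0$ by (L). Since also $H_j=D_{j+1}+(1-t_j)N_j$, equations (9) and (7) give

$$\Omega_{j+1}(H_j)=-W_j-D_{j+1}GD_{j+1}.$$

Suppose that $A_{j+1}w=\lambda w$ with $w\ne0$ and $\operatorname{Re}\lambda\ge0$. Then

$$0\le2\operatorname{Re}(\lambda)\,\bar w^TH_jw=\bar w^T\Omega_{j+1}(H_j)w\le-\bar w^TD_{j+1}GD_{j+1}w .$$

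As $G\ge0$, this forces $GD_{j+1}w=0$. But then $A_*w=\lambda w$, although $A_*$ is stable. So $A_{j+1}$ is stable and $N_{j+1}$ exists.

Subtracting $H_{j+1}=D_{j+1}+N_{j+1}$ from the expression for $H_j$ above gives the first relation in (10). The second follows from (7) and $\Omega_{j+1}(N_{j+1})=-\mathcal R_{j+1}$, and the third follows from (L). $\square$

The two lemmas lead directly to the main result.

**Theorem 3** *Let $E$ be nonsingular and $R$ positive definite, and suppose that (1) has a stabilizing solution $X^*$. For every stabilizing $X_0$ and all choices in Steps 2.2 and 2.3, Algorithm 1 has the following properties.*

- **(a)** *Every $X_j$ is well defined and stabilizing.*
- **(b)** *$X_j\to X^*$ and $\mathcal R(X_j)\to0$.*
- **(c)** *There is a constant $c$, independent of $j$, such that*
$$\|X_{j+1}-X^*\|\le c\|X_j-X^*\|^2,\qquad \|\mathcal R(X_{j+1})\|\le c\|\mathcal R(X_j)\|^2 .$$
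- **(d)** *$\|\mathcal R(X_{j+1})\|\le(1-t_j/2)\|\mathcal R(X_j)\|$ whenever $t_j=s_j$.*

**Proof:** Part (a) follows from Lemma 2 by induction, and (d) is then part of Lemma 1.

(b) Since $\Delta_j\ge0$ and $H_j\ge0$ for all $j$,

$$\sum_j\|\Delta_j\|\le\sum_j\operatorname{trace}\Delta_j\le\operatorname{trace}H_0 .$$

By (10) and $|1-t_j|\le1$, we have $\|N_{j+1}\|\le\|N_j\|+\|\Delta_j\|$, so the $N_j$ are bounded. As $0\le H_j\le H_0$, the iterates $X_j=X^*+H_j-N_j$ are bounded, and so are the $A_j$. Now (8) and (10) give

$$\|\mathcal R_{j+1}\|\le\|\Omega_{j+1}(\Delta_j)\|\le2\|A_{j+1}\|\,\|\Delta_j\|\longrightarrow0 .$$

Let $\hat X$ be a cluster point of the $X_j$. By (a), the eigenvalues of $\hat A=\tilde A-G\hat X$ lie in the closed left half plane. By (9),

$$\hat A^T(\hat X-X^*)+(\hat X-X^*)A_*=0 .$$

Since $A_*$ is stable, (S) gives $\hat X=X^*$. Hence the bounded sequence $X_j$ converges to $X^*$.

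(c) The operators $\Omega_j$ and $Z\mapsto A_j^TZ+ZA_*$ are nonsingular by (S), and they converge to the nonsingular operator $Z\mapsto A_*^TZ+ZA_*$. So they and their inverses have norms bounded by some $\kappa$. Step 2.1 and (9) then give

$$\|N_j\|\le\kappa\|\mathcal R_j\|,\qquad \|D_j\|\le\kappa\|\mathcal R_j\|,\qquad \|\mathcal R_j\|\le\kappa\|D_j\| .$$

By (8),

$$\|\mathcal R_{j+1}\|\le\|V_j\|\le\kappa^2\|G\|\,\|\mathcal R_j\|^2, \tag{11}$$

and therefore $\|D_{j+1}\|\le\kappa^5\|G\|\,\|D_j\|^2$. $\square$

**Remark 4** The behavior of the step sizes, which the proof did not need, follows at once. Lemma 1 gives $\|P_j(s_j)\|\le s_j(2-s_j)\|V_j\|$. Hence, by (4) and (11),

$$|1-s_j|\,\|\mathcal R_j\|=\|P_j(s_j)+s_j^2V_j\|\le2s_j\|V_j\|\le4\kappa^2\|G\|\,\|\mathcal R_j\|^2 .$$

Thus $s_j\to1$. Since every $s_j$ is positive, $\inf_js_j>0$.

It remains to state the result in the setting of [1]. There $\begin{bmatrix}Q&S\\S^T&R\end{bmatrix}\ge0$, so $F\ge0$, and the pair $(\tilde A,F)$ is detectable (see Example 2). We use the classical existence theorem, as [1] does: *if $F,G\ge0$, $(\tilde A,G)$ is stabilizable and $(\tilde A,F)$ is detectable, then (2) has a unique stabilizing solution* [8, 10]. Stabilizability holds automatically, because $\tilde A-GX_0$ is stable.

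**Corollary 5** *Let $E$ be nonsingular, $R$ positive definite and $X_0$ stabilizing. Suppose that $F\ge0$ and $(\tilde A,F)$ is detectable, or merely that a stabilizing solution $X^*$ exists.*

1. *For both Exact Line Search and the safeguarded method, all iterates are stabilizing, $X_j\to X^*$ quadratically, and $\|\mathcal R(X_j)\|\to0$ quadratically.*
2. *The residual norms of Exact Line Search decrease monotonically. So do those of the safeguarded method if $t_L\le\tau$, where $\tau>0$ depends on the data, on $X_0$, and on the rule for selecting local minimizers.*
3. *For arbitrary $t_L$, the residual norm of the safeguarded method can increase only at full steps, and only finitely often.*

**Proof:** Part 1 and the first claim of part 2 are contained in Theorem 3. Let $\tau$ be the infimum of the step sizes of Exact Line Search, which is positive by Remark 4. If $t_L\le\tau$, the safeguard is never invoked and the two methods coincide. Part 3 follows from (d), and from (c) as soon as $c\|\mathcal R_j\|\le1$. $\square$

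## 4 Examples

Corollary 5 contains [1, Theorem 17] with two points of wording made precise. The following examples show that both are necessary. In each, $n=1$ and $E=B=C=Q=R=1$.

**Example 1** Monotonicity of the residuals from the first step requires $t_L$ to be small relative to the problem and the starting guess. This example is a scalar version of [1, Example 1].

Let $A=S=0$, so that $\mathcal R(x)=1-x^2$ and all hypotheses of [1] hold. Given any $t_L>0$, start from $x_0=\varepsilon$ with $0<\varepsilon<\min\{t_L/2,\,1/3\}$. Then $N_0=(1-\varepsilon^2)/(2\varepsilon)>1$. The only local minimizer of $f_0$ on $[0,2]$ is $s_0=2\varepsilon/(1+\varepsilon)<t_L$. The safeguard therefore takes a full step, and

$$|\mathcal R(x_1)|=N_0^2>1>|\mathcal R(x_0)| .$$

**Example 2** Detectability must refer to $(\tilde A,F)$, as it does in [1, Theorem 15] and in the proofs there. The statement of [1, Theorem 17] names the triple $(E,A,F)$ instead. The two conditions agree if $S=0$, but the latter does not in general ensure that $X^*$ exists.

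For $A=S=-1$, the weights are semidefinite, $(E,A,B)$ is controllable, and $(E,A,F)=(1,-1,0)$ is detectable. Yet $\mathcal R(x)=-x^2$, and its only root is not stabilizing. Theorem 3 covers either reading whenever there is a stabilizing solution to converge to.

## 5 Conclusions

For nonsingular $E$ and positive definite $R$, Exact Line Search converges quadratically from every stabilizing starting guess, with monotone residual norms, provided that a stabilizing solution exists. Its step sizes tend to one, so no safeguard is needed for convergence. Apart from the elementary facts (S) and (L), the proof of Theorem 3 is self-contained. It uses no controllability theory and no prior convergence result for Newton's method, which it includes as the case $t_j\equiv1$.

The analysis assumes exact arithmetic and exact solution of the Lyapunov equations. It makes no claim about inexact iterations such as those in [3].
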